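# Partition facets of the $p$-cycle polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Q_p^n$ be the convex hull of the simple directed cycles with $p$ arcs in the complete directed graph $K_n$, where $n\ge5$ and $3\le p<n$. Hartmann and Özlük determined when several particular inequalities, each with coefficients constant on the blocks of a node partition, induce facets of $Q_p^n$. We give a necessary and sufficient condition for every inequality of this kind, with arbitrary coefficients and block sizes: it must induce a facet of a quotient polytope, and one small linear system per block must have only trivial solutions.

We use this criterion to extend the multi-cut theorem of Hartmann and Özlük to arbitrary positive weights. The resulting conditions are stated entirely in terms of knapsack covers when at least two nodes are left unweighted. Under explicit conditions on the block sizes, we also obtain facets from all non-trivial facets of Gomory's master cyclic group polyhedra with right-hand side $-p\ne0$, and of certain closed walk polyhedra. Finally, we prove that separation is NP-hard for the multi-cut and generalized max-cut inequalities, as Hartmann and Özlük suspected.

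*Keywords:* $p$-cycle; Facet; Knapsack polytope; Group polyhedron; $p$-circuit

## 1. Introduction

This paper characterizes the facets of the $p$-cycle polytope $Q_p^n$ that come from a partition of the node set. We call an inequality a *partition inequality* if the coefficient of an arc depends only on the blocks containing its tail and its head. Hartmann and Özlük [11, Theorems 10–17] gave facet conditions for eight families of inequalities, ending with the generalized max-cut, linear ordering and multi-cut inequalities. All eight are partition inequalities once distinguished nodes are made into singleton blocks. Each has prescribed coefficients and its own proof. Our main result, Theorem 2, decides the question for arbitrary coefficients in terms of the quotient by the partition.

The analysis in [11] was carried over to paths by Stephan [13], and to paths and cycles with several permitted lengths by Kaibel and Stephan [12], whose inequalities include parity constraints. The cycle polytope without a length restriction, and its relaxations, were studied by Balas and Oosten [3] and Balas and Stephan [4]. The closest general results that we know are the cloning theorems [11, Theorem 8] and [13, Theorem 2.6], which follow Balas and Fischetti [2]. They give sufficient conditions for enlarging a block, but must start from an inequality already known to induce a facet of a smaller $p$-cycle or path polytope.

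Two of the ideas used below have appeared elsewhere. Projecting a polytope onto its symmetric part is a standard device. Bancal et al. [5], for example, show that symmetric facets project to facets, and that the converse fails. Theorem 2 identifies exactly what the converse needs for $Q_p^n$. Knapsack facets were used by Balas [1] to obtain facets of the prize collecting traveling salesman polytope. In our setting the knapsack constraint is not part of the problem, but is created by the block sizes.

Section 2 proves the criterion. Section 3 applies it to three classes that contain the multi-cut, max-cut and linear ordering inequalities as special choices of coefficients. These classes are governed by knapsack, cyclic group and closed walk polyhedra, respectively; the last two require conditions on the block sizes. That section also settles the two separation questions left open in [11, Section 3.4]. Section 4 draws consequences for undirected circuits and for cycles of several lengths.

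## 2. Basic results

Throughout, $n\ge5$, $3\le p<n$ and $Q=Q_p^n$. The node set of $K_n$ is $N$. We write $x(S:T)$ for the sum of $x_{uv}$ over $u\in S$, $v\in T$, $u\ne v$, and put $y_u=x(u:N)$. A row vector $c$ is identified with the linear form $cx$. A *potential* is a form with $c_{uv}=\pi_u-\pi_v$, and $\Pi$ is the space of potentials.

**Lemma 1** ([11, Theorem 1 and Lemma 2]). *A form is constant on $Q$ if and only if it belongs to $\mathbb R\mathbf 1+\Pi$. Thus $\dim Q=n^2-2n$, and $\Pi$ is the space of forms that vanish on $Q$.*

Let $\langle N_i: i\in I\rangle$ be a partition of $N$ into at least two nonempty blocks, and let $n_i=|N_i|$. Consider a valid inequality

$$ax=\sum_{h,k\in I}a_{hk}\,x(N_h:N_k)\ \ge\ a_0, \tag{1}$$

in which $h=k$ is allowed. Let $F$ be the face that it induces. The *quotient polytope* $\bar Q$ is the image of $Q$ under $x\mapsto(x(N_h:N_k))_{h,k\in I}$.

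A *pattern* is a cyclic word of length $p$ over $I$ in which each letter $i$ occurs at most $n_i$ times. The $p$-cycles are obtained from the patterns by assigning distinct nodes of $N_i$ to the occurrences of $i$. A pattern is *tight* if its cycles lie in $F$. It is *partial at $i$* if it contains $i$ at least once but fewer than $n_i$ times. Subwords are always consecutive and are read cyclically.

Fix $i$ with $n_i\ge2$. Given $\alpha,\beta\in\mathbb R^I$, assign to the middle letter of each subword $hik$ the *value* $\beta_h+\alpha_k$. We call $(\alpha,\beta)$ *admissible at $i$* if

- within each tight pattern, all occurrences of $i$ have the same value;
- this value is zero when the pattern is partial at $i$;
- $\alpha_i+\beta_i=0$ if $n_i=2$.

The pair is *trivial* if $\alpha_k=-\beta_h$ for all $h,k$. Admissibility is a homogeneous linear system in $2|I|$ unknowns.

**Theorem 2.** *The valid inequality (1) induces a facet of $Q_p^n$ if and only if*

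(a) *it induces a facet of $\bar Q$, and*

(b) *for each $i$ with $n_i\ge2$, every pair admissible at $i$ is trivial.*

**Proof.** Let $L$ be the space of forms vanishing on $F$, and put $\hat a=a-(a_0/p)\mathbf 1$. The group $\Gamma$ of node permutations preserving every block acts on $L$ and on $\Pi$. Call a form *invariant* if $\Gamma$ fixes it, that is, if it has the shape of the left-hand side of (1).

Since $\mathbf 1x=p$ on $Q$, the face $F$ is a facet if and only if $F\ne Q$ and $L=\Pi+\mathbb R\hat a$. Likewise, (a) holds if and only if $F\neq Q$ and every invariant form in $L$ lies in $\Pi+\mathbb R\hat a$. In particular, (a) is necessary.

We also obtain a *sign test*. If $F$ is a facet, no form in $L$ takes both signs on $Q$. If (a) holds, no invariant form in $L$ does. We will apply this to

$$\sigma x(U:V)-\sigma' x(V:U), \tag{2}$$

where $\sigma,\sigma'>0$ and $U,V$ are disjoint nonempty sets with $U\cup V\ne N$. This form is positive on a $p$-cycle that visits nodes of $U$, then nodes of $V$, and then other nodes. It is negative on the reverse cycle.

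For $u\in N_i$ and a pair $(\alpha,\beta)$, put

$$g_u=\sum_h\beta_h\,x(N_h:u)+\sum_k\alpha_k\,x(u:N_k).$$

On a cycle, $g_u$ is the value of the occurrence occupied by $u$, or zero if $u$ is not visited. Let $u'\in N_i\setminus\{u\}$. Subject to the normalization for $n_i=2$, the pair is therefore admissible if and only if $g_u-g_{u'}\in L$. The form $f=g_u-g_{u'}$ changes sign under the transposition $\tau=(u\,u')$, and

$$f_{uv}=\alpha_k,\quad f_{vu}=\beta_k\quad(v\in N_k\setminus\{u,u'\}),\qquad f_{uu'}=\alpha_i-\beta_i. \tag{3}$$

Suppose that $F$ is a facet and the pair is admissible. Then $f\in\Pi+\mathbb R\hat a$, so $2f=f-\tau f\in\Pi$. Write $f_{vv'}=\pi_v-\pi_{v'}$. Since $f$ vanishes on arcs that miss $u$ and $u'$, we may take $\pi=0$ outside $\{u,u'\}$, and then $\pi_{u'}=-\pi_u$. By (3) and the normalization, $\alpha_k=-\beta_k=\pi_u$ for all $k$. Thus (b) is necessary.

Now assume (a) and (b). First note that (b) implies

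$$\text{if }n_i\ge2\text{ and }k\in I,\text{ then each of } ik\text{ and }ki\text{ occurs in a tight pattern.} \tag{4}$$

Otherwise we get a nontrivial admissible pair by setting $\alpha_k=1$ or $\beta_k=1$ if $k\ne i$, or $\alpha_i=-\beta_i=1$ if $k=i$, with all other entries zero. Let $c\in L$. We show in three steps that $c\in\Pi+\mathbb R\hat a$.

*Step 1. If $S=\{u,u'\}\subseteq N_i$ and $T=\{v,v'\}\subseteq N_j$ are disjoint pairs with transpositions $\tau$ and $\tau'$, then $(1-\tau)(1-\tau')c=0$.* Here $i=j$ is allowed.

This form belongs to $L$ and changes sign under both transpositions. It vanishes on arcs fixed by either one, so it equals

$$\sigma(x_{uv}+x_{u'v'}-x_{uv'}-x_{u'v})+\sigma'(x_{vu}+x_{v'u'}-x_{v'u}-x_{vu'})$$

for some $\sigma,\sigma'$. The arcs of a cycle that go from $S$ to $T$ form a matching, so they have the same sign in the first bracket. Hence on a cycle the first bracket has absolute value $x(S:T)$. Similarly, the second has absolute value $x(T:S)$. It follows that

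$$e_{S,T}=|\sigma|\,x(S:T)-|\sigma'|\,x(T:S)\in L .$$

Applying $\Gamma$, we get the same conclusion, with the same $\sigma$ and $\sigma'$, for all disjoint pairs $S\subseteq N_i$ and $T\subseteq N_j$. Suppose that $(\sigma,\sigma')\ne(0,0)$. By (4), both numbers are then nonzero. For $u\in N_i$ put

$$\psi_u=|\sigma|\,x(u:N_j)-|\sigma'|\,x(N_j:u).$$

Up to interchanging $S$ and $T$, there are three cases.

First suppose that $|N_i\setminus T|\ge3$. Consider the forms $|\sigma|x(u:T)-|\sigma'|x(T:u)$ for $u\in N_i\setminus T$. There are at least three, and the sum of any two is in $L$, so each is in $L$. Summing over all pairs $T\subseteq N_j\setminus\{u\}$ gives $\psi_u\in L$ for every $u\in N_i$. But $\psi_u=g_u$ for the nontrivial pair whose only nonzero entries are $\alpha_j=|\sigma|$ and $\beta_j=-|\sigma'|$. This contradicts (b).

Next suppose that $i=j$ and $n_i=4$. Since
$$e_{S,T}+e_{T,S}=(|\sigma|-|\sigma'|)\bigl(x(S:T)+x(T:S)\bigr),$$
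(4) gives $|\sigma|=|\sigma'|$. Then $\psi_u+\psi_{u'}=e_{S,T}\in L$ for every pair $S=\{u,u'\}\subset N_i$. Again each $\psi_u$ is in $L$, contradicting (b).

Finally suppose that $i\ne j$ and $n_i=n_j=2$. Then $e_{S,T}$ is invariant, and it has the form (2) because $n\ge5$. This contradicts (a).

*Step 2. If $\tau=(u\,u')$ with $u,u'\in N_i$, then $f=c-\tau c\in\Pi$.*

The form $f\in L$ changes sign under $\tau$. By Step 1, it is fixed by every transposition in $\Gamma$ disjoint from $\tau$. Comparing with (3), we can write

$$f=g_u-g_{u'}+\varepsilon(x_{uu'}-x_{u'u})$$

for some pair $(\alpha,\beta)$ and some $\varepsilon$. If $n_i=2$, we choose $\alpha_i=-\beta_i=f_{uu'}/2$ and $\varepsilon=0$. If $n_i\ge3$, take a third node $u''\in N_i$ and sum the images of $f$ under the cyclic permutations of $u,u',u''$. This gives

$$\varepsilon(x_{uu'}+x_{u'u''}+x_{u''u}-x_{u'u}-x_{u''u'}-x_{uu''})\in L.$$

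By (4), some tight cycle uses $(u,u')$. It uses none of the three arcs with a negative sign, so $\varepsilon=0$. In both cases $(\alpha,\beta)$ is admissible, hence trivial, and so $f\in\Pi$.

*Step 3.* Transpositions generate $\Gamma$, so $c$ differs by a potential from its average over $\Gamma$. This average is an invariant form in $L$, and by (a) it lies in $\Pi+\mathbb R\hat a$. $\square$

*Note:* When all blocks are singletons, the theorem says nothing. Its content is that the individual nodes of a block can be eliminated, and that no separate condition on pairs of blocks is needed. To verify (a), we will show that $F\ne Q$ and that every invariant form constant on $F$ lies in $\mathbb Ra+\mathbb R\mathbf 1+\Pi$.

To verify (b), it is convenient to use the *transition graph* at $i$. This bipartite graph has vertices $h^-$ and $h^+$ for $h\in I$. It has an edge $h^-k^+$ whenever $hik$ occurs in a tight pattern that is partial at $i$.

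**Lemma 3.** *Let $(\alpha,\beta)$ be admissible at $i$, and put $\alpha'_k=\alpha_k-\alpha_i$ and $\beta'_h=\beta_h-\beta_i$.*

(i) *If the transition graph at $i$ is connected, the pair is trivial.*

(ii) *Suppose that $n_i\ge3$, some tight pattern is partial at $i$, and for every $h\ne i$ the words $hiii$ and $iiih$ occur in tight patterns. Then the pair is trivial.*

(iii) *Suppose that $n_i=2$ and $h,k\ne i$. If $hiik$ occurs in a tight pattern, then $\beta'_h=\alpha'_k$. If in addition $hik$ occurs in a tight pattern partial at $i$, then $\beta'_h=\alpha'_k=0$. The pair is trivial if $\alpha'=\beta'=0$.*

**Proof.** In (i), $\beta_h=-\alpha_k$ along every edge. In (ii), comparing consecutive occurrences of $i$ gives $\beta_h=\beta_i$ and $\alpha_h=\alpha_i$. The partial pattern then gives $\alpha_i+\beta_i=0$. In (iii), the two patterns give $\beta_h+\alpha_i=\beta_i+\alpha_k$ and $\beta_h+\alpha_k=0$, and we use $\alpha_i+\beta_i=0$. $\square$

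If every block has more than $p$ nodes, then $\bar Q$ is the convex hull of the closed walks of length $p$ on $I$, with loops allowed. In this case (b) can be replaced by a much simpler condition.

**Corollary 4.** *Suppose that $n_i>p$ for all $i$. Then (1) induces a facet of $Q_p^n$ if and only if it induces a facet of $\bar Q$ and every word $hk$, including $hh$, occurs in a nonconstant tight pattern.*

**Proof.** Necessity follows as in (4), since the pair $\alpha_i=-\beta_i=1$ gives value zero on the constant pattern $i\cdots i$.

For sufficiency, suppose that the transition graph at $i$ is disconnected. Let $\{h^-:h\in A\}\cup\{k^+:k\in B\}$ be a nonempty proper union of components. There are no isolated vertices, so $A$, $B$ and their complements are nonempty. The invariant form

$$e=\sum_{h\in A}x(N_h:N_i)-\sum_{k\in B}x(N_i:N_k)$$

vanishes on $F$. If each of the four sets contains an index other than $i$, then $e$ takes both signs on the patterns $hik\cdots k$ with $h,k\ne i$.

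Otherwise, by complementation and reversal, we may assume that $A=\{i\}$. Some tight pattern contains $hii$ with $h\ne i$, so $i\notin B$. Then $e$ is positive on $i\cdots i$ and negative on $kik\cdots k$ for $k\in B$.

Both cases contradict the sign test, so Lemma 3(i) gives (b). $\square$

## 3. Facets and valid inequalities

We now apply Theorem 2 to three classes of inequalities. For a set $B$ of indices, write $n(B)=\sum_{i\in B}n_i$. A *run* of a pattern is a maximal subword of equal letters.

### 3.1. Weighted multi-cut inequalities

Let $\langle N_1,\dots,N_t,R\rangle$ be a partition of $N$, where $R$ may be empty, and let $w_1,\dots,w_t>0$. A set $B\subseteq\{1,\dots,t\}$ is a *cover* if its *slack*
$$s(B)=n(B)+|R|-p$$
is nonnegative. Let $\omega$ be the minimum of $w(B)$ over all covers, and call a cover *optimal* if it attains this minimum. When $R\ne\emptyset$, we treat it as the block $N_0$.

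**Theorem 5.** *Let $t\ge3$, $|R|\le p-1$ and $2\le\max_{1\le i\le t}n_i\le p-1$. The weighted multi-cut inequality*

$$\sum_{i=1}^t w_i\,x(N_i:N\setminus N_i)\ \ge\ \omega \tag{5}$$

*is valid for $Q_p^n$. If it induces a facet, then*

(i) *the incidence vectors of the optimal covers span $\mathbb R^t$;*

(ii) *any two indices in $\{1,\dots,t\}$ lie in a common optimal cover;*

(iii) *each $i\in\{1,\dots,t\}$ with $n_i\ge2$ lies in an optimal cover with positive slack.*

*These conditions are sufficient if $|R|\ge2$. If $|R|\le1$, they are sufficient provided that the covers in* (ii) *and* (iii) *can all be chosen to contain a fixed set $H$ of $2-|R|$ indices. For every $R$, inequality (5) induces a facet if and only if* (ii), (iii) *and condition* (a) *of Theorem 2 hold.*

**Proof.** The nonzero letters of a pattern form a cover, and no $p$-cycle stays within one block. Hence (5) is valid. A pattern is tight exactly when its nonzero letters form an optimal cover and each of them has a single run. In particular, reversal preserves tightness.

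An optimal cover $B$ is minimal under inclusion, so $s(B)<n_j$ for every $j\in B$. We therefore obtain tight cycles as follows. Take all nodes of $R$ and of the blocks in $B$, and omit $s(B)$ nodes from any one block in $B$. Arrange these blocks in any cyclic order, and put the nodes of $R$ anywhere between them. If $s(B)>0$, every block in $B$ has at least two nodes, and one of the omitted nodes may instead be taken from another block in $B$ or from $R$.

We will also use the following consequence of Lemma 1:

$$\text{if }\ \sum_{i=1}^t d_i\,x(N_i:N\setminus N_i)\ \text{ is constant on }Q,\text{ then }d=0. \tag{6}$$

Indeed, the sum of the coefficients of two opposite arcs must be the same for all pairs of nodes. It is $0$ within a block and $d_i+d_j$ between $N_i$ and $N_j$. Since $t\ge3$, this forces $d=0$. In particular, $F\ne Q$.

*Necessity.* Suppose that $F$ is a facet. If (ii) fails for $i,j$, then $x(N_i:N_j)-x(N_j:N_i)\in L$. If (iii) fails for $i$, then $y_u-y_{u'}\in L$ for distinct $u,u'\in N_i$. Both contradict the sign test.

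If $b(B)=0$ for all optimal covers, then $\sum_i b_ix(N_i:N\setminus N_i)\in L$. Hence, for some $\mu$, the form in (6) with $d=b-\mu w$ equals $-\mu\omega$ on $Q$. Thus $d=0$, $\mu=0$ and $b=0$, which proves (i).

*Conditions* (ii), (iii) *and* (a) *imply* (b). By (ii) and minimality, every optimal cover has at least two elements. Let $n_i\ge2$, where $i=0$ is allowed. For each $h\neq i$, the construction above gives a tight pattern in which $h$ is followed by a run of $n_i$ letters $i$. By (iii), some tight pattern is partial at $i$; for $i=0$, use any optimal cover with positive slack. If $n_i\ge3$, Lemma 3(ii) applies.

Let $n_i=2$. Form an undirected graph $\Lambda$ on the indices other than $i$, with loops allowed, by joining $h$ and $k$ when $hiik$ occurs in a tight pattern. We claim that $\Lambda$ is connected. For $i=0$, any two distinct vertices are adjacent by (ii).

For $i\ne0$, consider a tight pattern with cover $B$ that contains $i$ just once, in the subword $hik$. Then $s(B)=1$. We may restore the missing node of $N_i$ and omit a node from another block in $B$, so $h$ and $k$ are adjacent in $\Lambda$. Consequently, if $U$ is the union of the blocks in a component of $\Lambda$, then $x(U:N_i)-x(N_i:U)\in L$. By (a) and (2), $U=N\setminus N_i$. This proves the claim.

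An optimal cover with positive slack, containing $i$ if $i\ne0$, gives an edge $hk$ of $\Lambda$ such that $hik$ occurs in a tight pattern partial at $i$. Lemma 3(iii) and reversal give $\alpha'_h=\beta'_h=0$. Along every edge $lm$ of $\Lambda$ we have $\beta'_l=\alpha'_m$ and $\alpha'_l=\beta'_m$. Hence $\alpha'=\beta'=0$. This proves (b), and with it the last assertion of the theorem.

*Sufficiency of* (i)–(iii). It remains to prove (a) under the stated assumptions. Let an invariant form with coefficients $c_{hk}$ be constant on $F$. We show that, modulo $\mathbb R\mathbf 1+\Pi$, it equals

$$\sum_{i=1}^t b_i\,x(N_i:N\setminus N_i) \tag{7}$$

for some $b$. Then $b(B)$ is constant over the optimal covers, and (i) shows that $b$ is a multiple of $w$.

First let $|R|\ge2$. We may assume that $c_{00}=0$ and $c_{0i}=0$ for all $i$. Put $b_i=c_{i0}$. For distinct $i,j\ne0$, take a tight pattern containing $ij$ in which all of $R$ forms one run. Moving one letter $0$ between $i$ and $j$ gives $c_{ij}=b_i$. If $n_i\ge2$, use (iii) to exchange a node of that run for an omitted node of $N_i$. This gives $c_{ii}=c_{00}=0$, and (7) follows.

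Now let $|R|\le1$. Choose $h\in H$. Let $h'$ be the other element of $H$ if $R=\emptyset$, and let $h'=0$ otherwise. By (iii), $n_h\ge2$. Exchanging an omitted node between $N_i$ and $N_h$ gives $c_{ii}=c_{hh}$ whenever $n_i\ge2$. We may assume that these coefficients are zero.

Any two indices lie, together with $h$ and $h'$, in a set $S$ all of whose cyclic orders are orders of runs of tight patterns. Such a set is an optimal cover, with $0$ added if $|R|=1$. For distinct $i,j\ne h$, put
$$d_{ij}=c_{ij}-c_{ih}-c_{hj}.$$
Suppose that $|S|\ge3$, and let $Z$ be a cycle through all of $S\setminus\{h\}$. Inserting $h$ into its arc $(i,j)$ gives cost $c(Z)-d_{ij}$. Thus $d_{ij}$ has a common value $d_Z$ on the arcs of $Z$, and this cost equals

$$\sum_{i\in S\setminus\{h\}}(c_{ih}+c_{hi})+(|S|-2)\,d_Z .$$

It follows that $d_Z$ is the same for every such $Z$. Hence $d_{ih'}=d_{h'i}$ for $i\notin\{h,h'\}$, and $d_{ij}=d_{ih'}=d_{jh'}$ for distinct $i,j\notin\{h,h'\}$. So all the $d_{ij}$ are equal.

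We can therefore write $c_{ij}=b'_i+b''_j$ for all distinct indices $i,j$, including $h$. After adding a potential, $c_{ij}=b_i$. If $|R|=1$, an optimal cover with positive slack has tight patterns both with and without the letter $0$, so $b_0=0$. This gives (7). $\square$

*Notes:* Condition (i) says that $wz\ge\omega$ induces a facet of the dominant of the covering knapsack polytope
$$\operatorname{conv}\Bigl\{z\in\{0,1\}^t:\ \sum_i n_iz_i\ge p-|R|\Bigr\}.$$

The multi-cut inequality of [11, Theorem 17] is the case $w=\mathbf 1$, $\omega=q+1$. If $|R|\le1$ and $q+|R|\ge3$, the largest blocks can serve as $H$. The exceptional cases listed there all have $q+|R|\le2$. They show that (i)–(iii) alone do not suffice when $|R|\le1$.

The weights in a facet can be arbitrary, in the following sense.

**Corollary 6.** *Every finite sequence of positive integers is an initial segment of the weight vector of an inequality (5) that induces a facet of some $Q_p^n$.*

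**Proof.** Let $\omega$ be twice the largest given weight, and append $\omega+1$ weights equal to $1$. Take $n_i=2w_i$, $|R|=2$ and $p=2\omega+1$. The optimal covers are the sets of weight $\omega$, and each has slack $1$. Any two indices can be completed to such a set by appended indices, which gives (ii) and (iii). The $\omega$-subsets of the appended indices span their coordinates. Completing each remaining index by appended ones then gives (i). $\square$

The number of distinct values of $a_{uv}+a_{vu}$ is the same for all inequalities that induce a given facet. It is bounded over the eight families of [11], and unbounded in Corollary 6.

### 3.2. Group inequalities

The max-cut inequality expresses the fact that an odd cycle cannot alternate between two sets. We replace parity by an arbitrary modulus. Let $m\ge2$ be an integer that does not divide $p$, and put $r=-p\in\mathbb Z_m$. Let $M(m,r)$ be the set of functions $\gamma:\mathbb Z_m\to\mathbb R$ such that

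$$\gamma(0)=0,\qquad \gamma(s)+\gamma(s')\ge\gamma(s+s'),\qquad\gamma(s)+\gamma(r-s)=1 \tag{8}$$

for all $s,s'$. These conditions imply $0\le\gamma\le1$ and $\gamma(r)=1$. Gomory [10, Theorem 18] showed that the vertices of $M(m,r)$ are exactly the functions for which $\sum_s\gamma(s)z_s\ge1$ induces a facet of the master cyclic group polyhedron

$$\operatorname{conv}\Bigl\{z\in\mathbb Z_+^{\mathbb Z_m\setminus\{0\}}:\ \sum_s s\,z_s=r\ \text{ in }\mathbb Z_m\Bigr\}.$$

Its other facets are induced by non-negativity constraints.

**Theorem 7.** *Let $\langle N_h:h\in\mathbb Z_m\rangle$ be a partition of $N$ with $n_h\ge\lfloor p/m\rfloor+3$ for all $h$, and let $\gamma\in M(m,r)$. The group inequality*

$$\sum_{h,k\in\mathbb Z_m}\gamma(k-h-1)\,x(N_h:N_k)\ \ge\ 1 \tag{9}$$

*is valid for $Q_p^n$, and induces a facet if and only if $\gamma$ is a vertex of $M(m,r)$. Distinct vertices give distinct facets.*

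**Proof.** Call $k-h-1$ the *jump* of the subword $hk$. The jumps of a pattern sum to $r$, so validity follows from (8).

Conversely, a starting letter and $p$ jumps with sum $r$ determine a cyclic word. Suppose that at most $l\le3$ of the jumps are nonzero. Then the word splits into $l$ stretches of consecutive residues, of lengths $p_1,\dots,p_l$, and each letter occurs at most
$$\sum_{j=1}^l\lceil p_j/m\rceil\le\lfloor p/m\rfloor+l$$
times. Thus the word is a pattern. If $l\le2$, it is partial at each of its letters.

Consider a form whose coefficients depend only on the jump and vanish for jump $0$. If it is constant on $Q$, then it is zero. To see this, write it as $\lambda+\pi_u-\pi_v$. A cycle of length $m$ with zero jumps gives $\lambda=0$. The arcs with zero jump connect $N$, so $\pi$ is constant. This shows that $F\neq Q$. Since $\gamma(r)=1$, it also shows that two different members of $M(m,r)$ cannot induce the same facet.

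If $\gamma$ is the midpoint of two different members of $M(m,r)$, then $F$ lies in both of their proper faces. Hence it is not a facet.

Now let $\gamma$ be a vertex. For every $s$, the jumps $s,0,\dots,0,r-s$ give tight patterns with any starting letter. There is at least one zero in this list because $p\ge3$. Hence the transition graph at $i$ contains all edges $h^-(i+1)^+$ and $(i-1)^-k^+$. It is connected, so (b) holds.

To prove (a), let an invariant form $c$ equal $c_0$ on $F$. Write $c(h,s)$ for the coefficient of a jump $s$ from the letter $h$. After adding a multiple of $\mathbf 1$ and an invariant potential, we may assume that $c(h,0)=0$ for all $h$. Compare the tight patterns that start at $h$ with jumps $s,r-s,0,\dots$ and $s,0,r-s,\dots$, all remaining jumps being zero. We obtain

$$c(h+s+1,\,r-s)=c(h+s+2,\,r-s).$$

Since $h$ and $s$ are arbitrary, $c(h,s)=\psi(s)$ for some function $\psi$. Moreover, $\psi(0)=0$ and $\psi(s)+\psi(r-s)=c_0$.

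Whenever $\gamma(s)+\gamma(s')=\gamma(s+s')$, the jumps $s,s',r-s-s'$ followed by $p-3$ zeros give a tight pattern. Therefore $\psi(s)+\psi(s')=\psi(s+s')$. It follows that $\gamma\pm\varepsilon(\psi-c_0\gamma)\in M(m,r)$ for small $\varepsilon>0$. As $\gamma$ is a vertex, $\psi=c_0\gamma$, which proves (a). $\square$

*Notes:* For $m=2$, inequality (9) is $x(N_0:N_0)+x(N_1:N_1)\ge1$. This is equivalent to the max-cut inequality, for which [11, Theorem 15] gives the sharp block size $\lfloor p/2\rfloor+1$.

The modulus in Theorem 7 is not bounded in terms of $p$. Already for $p=3$, each $m\ge4$ gives facets for all $n\ge3m$.

An explicit vertex is Gomory's mixed-integer function. Taking $0<r<m$, it is $\gamma(s)=s/r$ for $0\le s\le r$ and $\gamma(s)=(m-s)/(m-r)$ for $r\le s<m$.

### 3.3. Closed walk inequalities

The min-cut and linear ordering inequalities are obtained by contracting the blocks and bounding the cost of the resulting closed walk. We next treat all inequalities obtained in this way, for blocks of suitable sizes.

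Let $\langle N_1,\dots,N_t\rangle$ be a partition of $N$. A closed walk in the loopless digraph $K_t$ is *covering* if its node set $B$ satisfies $n(B)\ge p$. Identifying a walk with its vector $z$ of arc multiplicities, put

$$P=\operatorname{conv}\{\text{covering walks}\}+\operatorname{cone}\{\text{cycles of }K_t\}.$$

Only finitely many covering walks are componentwise minimal, so $P$ is a polyhedron. Its affine hull is the space of circulations.

**Theorem 8.** *Suppose that $2\le t\le p-2$, that $2\le n_i\le p-1$ for all $i$, and that $n(B)\ne p$ for all $B$. Let $az\ge a_0$ be valid for $P$. Then*

$$\sum_{h\ne k}a_{hk}\,x(N_h:N_k)\ \ge\ a_0 \tag{10}$$

*is valid for $Q_p^n$. It induces a facet if and only if $az\ge a_0$ induces a facet of $P$ that is not of the form $\{z\in P:z_{hk}=0\}$.*

**Proof.** Contracting the runs of a pattern gives a covering walk of the same cost. Hence (10) is valid.

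Suppose that (10) induces a facet. By (4), every arc of $K_t$ lies on a tight covering walk. If $cz$ is constant on the face of $P$, then the corresponding invariant form is constant on $F$. So $c-\mu a$, as a form on $K_n$, has coefficients $\lambda+\pi_u-\pi_v$ for some $\mu$. These vanish within blocks, so $\lambda=0$ and $\pi$ is constant on blocks. Thus $c-\mu a$ vanishes on the circulations of $K_t$. The face of $P$ is proper because $F\ne Q$, and so it is a facet of the required kind.

Conversely, suppose that $az\ge a_0$ induces such a facet. Every arc lies on a tight walk or on a cycle of cost zero. A cycle of cost zero that meets a tight walk can be spliced into it. Starting from a node of one tight walk, we see that every node, and then every arc, lies on a tight walk. Every cycle of cost zero is thus a difference of tight walks, so the tight walks affinely span the facet.

Put $a_{hh}=0$. Inserting a visit to $i$ into a tight walk shows that $a_{hi}+a_{ik}\ge a_{hk}$, including the case $h=k$. Hence skipping a repeated visit preserves tightness. In this way a tight walk can be reduced to a tight cycle on the same node set, retaining any one prescribed arc.

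Let an invariant form $c$ equal $c_0$ on $F$. For $h\ne k$, take a tight cycle through $(h,k)$, with node set $B$. Since $|B|\le p-1\le n(B)-2$, we can choose run lengths $1\le m_j\le n_j$ for $j\in B$ with sum $p-1$, $m_h<n_h$ and $m_k<n_k$. Increasing either $m_h$ or $m_k$ gives a tight pattern. Thus $c_{hh}=c_{kk}$, and we may assume that all these coefficients vanish.

Call a tight walk *short* if it has at most $t+2$ arcs and visits each node at most twice. It is then the contraction of a tight pattern, so it satisfies $cz=c_0$.

Now let a tight walk contain $h,i,k$ consecutively, where $i$ is visited more than once. Skipping this visit shows that $a_{hi}+a_{ik}=a_{hk}$. Reduce the resulting walk to a cycle, retaining $(h,k)$ if $h\ne k$, and then reinsert the detour through $i$. Both the cycle and the new walk are short, so $c_{hi}+c_{ik}=c_{hk}$. By induction on length, every tight walk satisfies $cz=c_0$. Hence $c$ is a multiple of $a$ plus a potential. Since $a$ is not itself a potential, Lemma 1 gives $F\ne Q$. This proves (a).

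Finally, every arc entering or leaving $i$ lies on a tight cycle. When this cycle is expanded to a pattern, the run of $i$ can be given length at least $\min(3,n_i)$, because $t+2\le p$. It can also be given length less than $n_i$, because $n(B)>p$. Parts (ii) and (iii) of Lemma 3 now give (b). $\square$

*Note:* If $n_h+n_k>p$ for all $h\neq k$, every closed walk is covering. Then $P$ is a relaxation of the cycle polytope of $K_t$ (cf. [4]), and the linear ordering inequalities of [3] are among its facets. If instead $n_i>n-p$ for all $i$, a covering walk must visit every node. Then $P$ is the graphical asymmetric traveling salesman polyhedron of Chopra and Rinaldi [6].

### 3.4. Separation problems

The multi-cut inequalities of [11] can be written as

$$\Phi=\sum_{i=1}^t x(N_i:N_i)+y(R)\ \le\ p-q-1, \tag{11}$$

where $n_1\ge\dots\ge n_t$, $1\le q\le t-2$ and $n_1+\dots+n_q+|R|\le p-1$. The generalized max-cut inequalities are

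$$x(S:T)+y(R)\ \le\ \lfloor(p+|R|)/2\rfloor \tag{12}$$

for partitions $\langle R,S,T\rangle$ of $N$. Hartmann and Özlük [11, Section 3.4] report that separating (12) with $R=\emptyset$ is NP-hard, by a reduction from SIMPLE MAX CUT. They leave the two full classes open.

**Theorem 9.** *Separation is NP-hard for the inequalities (11) with $p=6$ and for the inequalities (12) with $p=3$, even for points $x^*$ that satisfy the flow conservation, cardinality, non-negativity and degree constraints. The same holds for the facet-inducing members of each class.*

**Proof.** For (11) we reduce from PARTITION INTO TRIANGLES [8]. Let $G$ have $\nu$ nodes, $e$ edges and maximum degree $\Delta$. Adding a disjoint 6-clique decreases $5\nu-4e$ by $30$, and adding a disjoint triangle increases it by $3$. Neither changes the answer. We may therefore assume that

$$1\le5\nu-4e\le3,\qquad \nu\ge\max(60,20\Delta).$$

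Add two nodes $u$ and $u'$. Define a symmetric vector $x^*$ by giving each of the two arcs

- the value $5/(4e)$ for every edge of $G$;
- the value $1/4$ for the pair $uu'$;
- the value $3/(4\nu)$ for every pair joining $u$ or $u'$ to $G$.

All other entries are zero. Then $x^*(N:N)=6$, $y_u=y_{u'}=1$, and $y_v\le0.1$ on $G$.

We evaluate $\Phi$ at $x^*$. Blocks have at most five nodes, so the pairs joining $\{u,u'\}$ to $G$ within blocks contribute at most $12/\nu\le0.2$. All edges of $G$ together have weight $2.5$, and any set of at most $\nu/2+2$ of them has weight at most $1.1$.

If $n_q=1$, all blocks have at most four nodes. Every pair has weight at most $1/2$, so $x^*(N_i:N_i)\le n_i-1$. Hence $\Phi\le\sum_{i\le q}(n_i-1)+|R|\le5-q$.

If $n_q\ge2$, then $q\le2$. For $q=2$ we have $n_1\le3$, $n_2=2$ and $|R|\le1$. Thus $\Phi\le1.1+0.2+0.5+1<3$.

Let $q=1$ and $n_1\ge2$, so that $|R|\le3$. If $\{u,u'\}\not\subseteq R$, the pair $uu'$ and the term $y(R\cap\{u,u'\})$ together contribute at most $1$. Thus $\Phi\le2.5+0.2+1+0.3=4$. If $R$ properly contains $\{u,u'\}$, then $n_1=2$ and $\Phi\le1.1+2.1<4$.

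A violated inequality must therefore have $q=1$, $R=\{u,u'\}$ and $n_1\le3$. Such an inequality is violated exactly when its blocks contain more than $4e/5$ edges of $G$, that is, at least $\nu$ edges. This happens exactly when every block is a triangle. In that case the inequality induces a facet by Theorem 5.

For (12) we also use SIMPLE MAX CUT [9], which asks whether $G$ has a cut with at least $K$ edges. Add disjoint edges, 5-cliques and triangles, increasing $K$ by $1$, $6$ and $2$, respectively. These operations change $3K-2e$ by $1$, $-2$ and $0$. So we may assume that $3K-2e=1$ and $e\ge6\Delta$.

Put $x^*=3/(2e)$ on both arcs of every edge. Then $y_v\le1/4$ and $x^*(S:T)\le3/2$, so (12) holds whenever $R\ne\emptyset$. For $R=\emptyset$, it is violated exactly when the cut has more than $2e/3=K-1/3$ edges. Both shores then have more than four nodes, and the inequality induces a facet by Theorem 7 with $m=2$. $\square$

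## 4. Facets of related polytopes

The $p$-circuit polytope is the undirected counterpart of $Q_p^n$. Suppose that an inequality with $a_{uv}=a_{vu}$ for all $u,v$ induces a facet of $Q_p^n$. By an argument of Fischetti [7], its undirected version then induces a facet of the $p$-circuit polytope; see [11, Section 4]. Flow conservation puts (5) into this symmetric form. Writing $\xi(\delta(S))$ for the sum of the edge variables in the cut of $S$, we obtain the following result.

**Corollary 10.** *Whenever Theorem 5 gives a facet of $Q_p^n$, the inequality*

$$\sum_{i=1}^t w_i\,\xi(\delta(N_i))\ \ge\ 2\omega$$

*induces a facet of the $p$-circuit polytope.*

The group inequalities depend only on the residue of $p$. They therefore extend the parity constraints of Kaibel and Stephan [12] for odd cycles to arbitrary moduli.

**Corollary 11.** *Let $3\le p_1<\dots<p_l$, with $l\ge2$, satisfy $-p_j=r\ne0$ in $\mathbb Z_m$ for all $j$. Suppose that all $m$ blocks have at least $\lfloor p_l/m\rfloor+3$ nodes. For every vertex $\gamma$ of $M(m,r)$, inequality (9) induces a facet of the convex hull of the cycles of $K_n$ with length in $\{p_1,\dots,p_l\}$.*

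**Proof.** Theorem 7 applies to each length, so (9) is valid and induces a proper face. This face contains a facet of $Q_{p_1}^n$, which has dimension $n^2-2n-1$. It also contains a tight $p_2$-cycle, which lies outside the hyperplane $x(N:N)=p_1$. Its dimension is therefore at least $(n-1)^2-1$. The polytope lies in the space of circulations, which has dimension $(n-1)^2$. $\square$
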